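# How Much Non-Linearity Do Ontology Embeddings Need? ReLU Geometric Models and the Sparsity of Knowledge Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Region-based embeddings represent relations as sets of vector tuples and require the rules of an ontology to hold throughout the space. Convex regions cannot do this for all rules. Gutiérrez-Basulto and Schockaert therefore proposed applying a neural network before testing membership in a convex region, and asked what simple networks can capture. We study this question for ReLU networks and finite models of constant-free, single-head rules. We count only ReLU units, leaving the dimension, the linear maps and the convex regions unrestricted.

For datalog, weakly acyclic and frontier-guarded ontologies we obtain an exact answer. Consider the models whose graphs lie in a given subgraph-closed class. Every such ontology can be handled with a fixed number of units if and only if the class has *bounded expansion*. For datalog, $o(\log n)$ units suffice for $n$ objects if and only if the class is *nowhere dense*. Otherwise, a single constraint needs $\Theta(\log n)$ units, which is the cost of memorizing the model. For arbitrary existential rules, a fixed number of units suffices on every class of bounded track number, including every proper minor-closed class, but not on every class of bounded expansion.

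## 1 Introduction

A knowledge graph embedding places entities in a vector space and decides from their positions which facts hold. Gutiérrez-Basulto and Schockaert (2018) observed that each relation then becomes a region in a space of concatenated vectors, and that an ontology becomes a set of conditions on these regions. In their *geometric models*, the rules hold at all points of the space. A new entity can thus be placed anywhere, and the predicted facts remain consistent and deductively closed.

Their main result is that finite models of *quasi-chained* rules, whose bodies are tree-shaped, can be represented by convex regions. This already fails for the constraint

$$R(X,Y)\wedge S(X,Y)\rightarrow\bot. \tag{1}$$

Given the facts $R(a,b)$, $R(b,a)$, $S(a,a)$ and $S(b,b)$, convexity relates the midpoint of $a$ and $b$ to itself by both $R$ and $S$.

As a remedy, they introduced *extended* convex models, in which a tuple is first transformed by a map $f_R$ and then tested for membership in a convex set. A linear $f_R$ gains nothing, while an unrestricted $f_R$ can be a lookup table. They left open which knowledge bases can be captured when $f_R$ is a simple neural network, and which networks suffice for arbitrary existential rules.

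**Objective and Contributions.** We study how many ReLU units the maps $f_R$ need in order to represent a finite model exactly, while satisfying the ontology everywhere. Rules are constant-free and have one head atom. We show that the answer is governed by the sparsity of the model's Gaifman graph, which joins objects that occur together in a fact.

The table gives the worst-case number of units for a fixed ontology and models with $n$ objects. Each row concerns a class of graphs that is closed under subgraphs.

| Class of graphs | Datalog | Weakly acyclic or frontier-guarded | Arbitrary rules |
|---|---|---|---|
| Bounded track number | $O(1)$ | $O(1)$ | $O(1)$ |
| Bounded expansion | $O(1)$ | $O(1)$ | unbounded for some class |
| Nowhere dense, without bounded expansion | unbounded, $o(\log n)$ | unbounded | unbounded |
| Not nowhere dense | $\Theta(\log n)$ | $\Theta(\log n)$ | $\Theta(\log n)$ |

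Our main result is that bounded expansion is both necessary and sufficient for a fixed number of units, for each of the three named rule languages (Theorem 1). These include the fragments with the finite model property that Gutiérrez-Basulto and Schockaert list, now without quasi-chainedness. For datalog we also determine when one can do asymptotically better than memorization (Theorem 2). Finally, we show that arbitrary existential rules can be captured on classes of bounded track number (Theorem 3), and that they do not obey Theorem 1 (Theorem 4).

The upper bounds use one hidden layer. The lower bounds hold for every depth and dimension, and for convex sets of any complexity. The longer proofs are in the appendix.

## 2 Background

### 2.1 Existential Rules

**Syntax.** A *rule* has the form $B\rightarrow\exists\bar Z.H$. The *body* $B$ is a non-empty conjunction of atoms and the *head* $H$ is one atom. Its variables outside $\bar Z$ must occur in $B$, and form the *frontier*. A *constraint* has the form $B\rightarrow\bot$. Neither contains constants or equality. An *ontology* $\Sigma$ is a finite set of rules and constraints.

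We consider three languages, each of which allows arbitrary constraints.

- $\Sigma$ is a *datalog program* if it has no existential variables.
- $\Sigma$ is *weakly acyclic* (Fagin et al. 2005) if the argument positions of relation names can be given ranks $\rho\in\{0,\dots,L\}$ as follows. Whenever a frontier variable of a rule occurs at body position $u$, its head positions have rank at least $\rho(u)$, and the positions of that rule's existential variables have rank greater than $\rho(u)$.
- $\Sigma$ is *frontier-guarded* (Baget et al. 2011) if each rule has a body atom, its *guard*, that contains the whole frontier.

**Semantics.** An *interpretation* $M$ is a set of ground atoms, called facts, over the relation names of $\Sigma$. A *match* of $B$ in $M$ is an assignment of objects to variables that sends each atom of $B$ into $M$. We call $M$ a *model* of $\Sigma$ if no constraint body has a match and every match of a rule body extends to its head. The *Gaifman graph* $G(M)$ joins two distinct objects if they occur in a common fact.

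**Notation.** We write $k$ for the largest arity in $\Sigma$. We write $p$ for the maximum of $2$, $k$ and the numbers of variables in the bodies. Concatenation is denoted by $\oplus$, $[c]=\{1,\dots,c\}$, and logarithms have base 2.

### 2.2 Sparse Graphs

Let $F^{(\ell)}$ be obtained from a graph $F$ by replacing each edge with a path of length $\ell$. Let $\mathcal G$ be a class of finite graphs that is closed under subgraphs.

- $\mathcal G$ has *bounded expansion* if, for each $\ell$, the graphs $F$ with $F^{(\ell)}\in\mathcal G$ have bounded average degree.
- $\mathcal G$ is *nowhere dense* if, for each $\ell$, there is a complete graph $F$ with $F^{(\ell)}\notin\mathcal G$.

Classes of bounded degree and proper minor-closed classes have bounded expansion. A *model over $\mathcal G$* is a finite model $M$ with $G(M)\in\mathcal G$.

A vertex colouring is *$p$-centred* if every connected subgraph with at most $p$ colours has a colour that occurs exactly once. Such a colouring is proper, any two of its colours induce a forest of stars, and its refinements are again $p$-centred. Let $\chi_p(G)$ be the least number of colours in a $p$-centred colouring of $G$.

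We use the following results; see Nešetřil and Ossona de Mendez (2012), together with Zhu (2009) for (S2) and Rossman (2008) for (S3).

- **(S1)** If $\mathcal G$ has bounded expansion, then $\chi_p$ is bounded on $\mathcal G$ for every $p$.
- **(S2)** If $\mathcal G$ is nowhere dense, then for every $p$ its $n$-vertex graphs satisfy $\chi_p(G)\le n^{o(1)}$.
- **(S3)** Fix $p$ and a finite set of relation names. Every finite structure whose Gaifman graph has a $p$-centred colouring with at most $p$ colours, i.e. has tree-depth at most $p$, has an endomorphism with an image of bounded size.

## 3 Piecewise Linear Geometric Models

A *geometric interpretation* $\eta$ assigns a vector $\eta(a)\in\mathbb R^m$ to each object and a region $\eta(R)\subseteq\mathbb R^{jm}$ to each $j$-ary relation name. The regions determine an interpretation on all of $\mathbb R^m$, which contains $R(x_1,\dots,x_j)$ iff $x_1\oplus\dots\oplus x_j\in\eta(R)$.

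**Definition 1 (Representation).** Let $M$ be a finite interpretation. We say that $\eta$ *represents* $(\Sigma,M)$ if

1. the interpretation on $\mathbb R^m$ is a model of $\Sigma$, and
2. for all objects $a_1,\dots,a_j$ of $M$, we have $R(a_1,\dots,a_j)\in M$ iff $\eta(a_1)\oplus\dots\oplus\eta(a_j)\in\eta(R)$.

For a model $M$, this is a geometric model with $\phi(\eta)=M$ in the terminology of Gutiérrez-Basulto and Schockaert. They require that any finite set of new points extends to a model. This amounts to Condition 1, because a match involves only finitely many points.

An interpretation is *extended convex* if each region is given as $f_R^{-1}(C_R)$ with $C_R$ convex. We take $f_R$ to be a ReLU network. Each of its *units* computes $\max(0,t)$, where $t$ is an affine function of the inputs and earlier units. The outputs are affine functions of the inputs and all units.

**Definition 2 (Units and pieces).** We write $\mathsf{units}(\Sigma,M)$ for the least $h$ such that $(\Sigma,M)$ has an extended convex representation with at most $h$ units in each $f_R$. We write $\mathsf{pieces}(\Sigma,M)$ for the least $P\ge1$ such that it has a representation in which each region is a union of $P$ convex sets. The dimension is unrestricted in both cases.

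Zero units, or one piece, gives the convex geometric models.

**Lemma 1.** $\mathsf{pieces}(\Sigma,M)\le 2^{\mathsf{units}(\Sigma,M)}$.

*Proof.* Fix, for each unit in turn, whether $t>0$ or $t\le0$. The inputs that meet these conditions form a convex set on which $f_R$ is affine. Its intersection with $f_R^{-1}(C_R)$ is convex. ∎

Our constructions share one format. A *$c$-sorted convex interpretation* has objects in $[c]\times\mathbb R^m$, the first component being the *sort*. For each relation name and each tuple of sorts, the vector tuples that belong to the relation must form a convex set. Definition 1 applies to these interpretations in the obvious way.

**Lemma 2.** If a $c$-sorted convex interpretation represents $(\Sigma,M)$, then $\mathsf{pieces}(\Sigma,M)\le c^k$ and $\mathsf{units}(\Sigma,M)\le k\lceil\log c\rceil$. One hidden layer and dimension $m+\lceil\log c\rceil$ suffice.

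*Proof.* Encode the sorts by distinct vectors in $\{-1,1\}^{\lceil\log c\rceil}$, stored in extra coordinates. Let $U_R$ be the set of encoded $R$-tuples, which is a union of at most $c^k$ convex sets. Points that encode no object occur in no fact, so they do not affect the rules.

Let $f_R$ append $|s|=2\max(0,s)-s$ to its input for each code coordinate $s$. Let $C_R=\mathrm{CH}(U_R)\times\{(1,\dots,1)\}$, where CH denotes the convex hull. Clearly $f_R(U_R)\subseteq C_R$.

Conversely, suppose $f_R(z)\in C_R$. The code part of $z$ is then a vertex of the cube. Hence $z$ is a convex combination of tuples in $U_R$ that have this same code part, and so $z\in U_R$. ∎

**Memorization.** Giving every object its own sort shows that any model with $n$ objects needs at most $k\lceil\log n\rceil$ units. The regions are then just the lists of facts. In contrast, a region with $P$ pieces must interpolate: among any $P+1$ of its facts, two span a segment of facts.

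Counting units is informative because the activation is piecewise linear. With squaring units, one could lift the objects to a parabola and hide the list of facts in $C_R$, using only $k$ units. Lower bounds on pieces apply regardless of the activation.

## 4 Limitations of Piecewise Linear Models

Let $\sigma_\ell$ be the constraint that forbids an $R$-walk and an $S$-walk of length $\ell$ with the same start and the same end. Thus $\sigma_1$ is (1). Each $\sigma_\ell$ belongs to all three of our languages.

**Proposition 1.** Let $F$ be a bipartite graph with $v$ vertices and $dv>0$ edges. Then $\sigma_\ell$ has a finite model $M$ such that $G(M)\subseteq F^{(\ell)}$ and

$$\mathsf{pieces}(\{\sigma_\ell\},M)^{2\ell}\ \ge\ \frac{d}{\log(2d+1)}.$$

The idea is to label the edges of $F$ arbitrarily by $R$ and $S$. A representation with few pieces lets us recover the labelling from a few acyclic orientations of $F$, and there are too few of those. The bound depends only on $d$, so it remains useful however slowly the density grows with $v$.

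**Example 1.** Taking $F$ to be complete bipartite shows that (1) can require $\Omega(\sqrt{n/\log n})$ pieces for $n$ objects. This is nearly tight. Give the objects distinct names $(i,j)\in[\lceil\sqrt n\rceil]^2$ and place them at unit vectors. Let the $i$-th piece of $R$ be the convex hull of the $R$-facts with first argument $(i,\cdot)$. Let the $j$-th piece of $S$ be the hull of the $S$-facts with first argument $(\cdot,j)$.

A point in both pieces has first argument $(i,j)$. Its second argument is then supported on objects that are both $R$-successors and $S$-successors of $(i,j)$, and there are none. Hence $\lceil\sqrt n\rceil$ pieces suffice.

## 5 Relations as Unions of Convex Regions

We now show that, for our three languages, these dense subdivisions are the only obstacle to a fixed number of units.

**Datalog Programs.** Let $\gamma$ be a colouring of the $n$ objects of $M$. We view probability distributions on these objects as points of $\mathbb R^n$, and identify each object with its point mass. A distribution is *$\gamma$-pure* if all objects in its support have the same colour.

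The interpretation $\mathcal H(M,\gamma)$ has the $\gamma$-pure distributions as objects. It contains $R(x_1,\dots,x_j)$ iff some distribution on the $R$-facts of $M$ has marginals $x_1,\dots,x_j$. With colours as sorts, this is a sorted convex interpretation: for each tuple of colours we obtain the convex hull of the facts with those colours.

Only some of the relations need to be sparse. The *incidence multigraph* of a body joins each atom to each of its variables, once per occurrence. A relation name is *cyclic* if it occurs in an atom that lies on a cycle of this multigraph, for some body of $\Sigma$. A repeated variable counts as a cycle of length two. Let $G_\Sigma(M)$ be the spanning subgraph of $G(M)$ whose edges come from facts with cyclic names.

**Proposition 2.** Let $M$ be a finite model of a datalog program $\Sigma$, and let $\gamma$ be a $p$-centred colouring of $G_\Sigma(M)$. Then $\mathcal H(M,\gamma)$ represents $(\Sigma,M)$. In particular,

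$$\mathsf{units}(\Sigma,M)\le k\,\lceil\log\chi_p(G_\Sigma(M))\rceil .$$

A match in $\mathcal H(M,\gamma)$ provides a distribution for each body atom, and these distributions agree on single variables. Around a cycle, such distributions usually have no joint distribution, which is why convex models fail. We show that a centred colouring removes this obstruction. After suitable conditioning, some variable is confined to an object of unique colour. That variable is constant and can be eliminated.

If no name is cyclic, one colour suffices, and we recover the construction of Gutiérrez-Basulto and Schockaert for quasi-chained datalog. Their definition also admits a variable that is repeated within a body atom, but this case has to be excluded. The constraint $R(X,X)\rightarrow\bot$ has the model $\{R(a,b),R(b,a)\}$, and the midpoint of these two facts violates it.

**Weakly Acyclic Ontologies.** Existential variables cause a new difficulty, since an average of witnesses need not be pure. We resolve it with a sequence of colourings, one for each rank.

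**Proposition 3.** For every weakly acyclic $\Sigma$ and every $c$ there is a $c'$ such that the following holds. For each finite model $M$ with $\chi_p(G(M))\le c$, some $c'$-sorted convex interpretation represents $(\Sigma,M)$.

**Frontier-Guarded Ontologies.** Here witnesses may be needed to unbounded depth. However, guards allow us to combine a model of bounded size with a linear test for adjacency. The dimension and the convex sets are then bounded as well.

**Proposition 4.** For every frontier-guarded $\Sigma$ and every $c$ there is a finite list of sorted convex models of $\Sigma$, with vectors in $[0,1]^c$ and polytopes as convex sets, such that the following holds. Let $M$ be the restriction of a possibly infinite model of $\Sigma$ to finitely many objects. If $\chi_p(G(M))\le c$, then the objects of $M$ can be placed in a member of the list so as to represent $(\Sigma,M)$.

In particular, $M$ may be the set of facts about the constants of a consistent database that are entailed under $\Sigma$. Because of the guards, this set has the same Gaifman graph as the database.

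We can now state the main result.

**Theorem 1.** Let $\mathcal G$ be closed under subgraphs. Let $\mathcal L$ be the class of datalog programs, of weakly acyclic ontologies, or of frontier-guarded ontologies. The following are equivalent.

1. $\mathcal G$ has bounded expansion.
2. For every $\Sigma\in\mathcal L$, $\mathsf{units}(\Sigma,M)$ is bounded on the models $M$ of $\Sigma$ over $\mathcal G$.
3. For every $\Sigma\in\mathcal L$, $\mathsf{pieces}(\Sigma,M)$ is bounded on the models $M$ of $\Sigma$ over $\mathcal G$.

*Proof.* The first statement implies the second by (S1), Propositions 2–4 and Lemma 2. The second implies the third by Lemma 1.

Suppose the first fails. For some $\ell$, there are graphs $F$ of arbitrarily large average degree with $F^{(\ell)}\in\mathcal G$. Every graph has a bipartite subgraph with at least half of its edges. By Proposition 1, the third statement fails for $\{\sigma_\ell\}$. ∎

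**Theorem 2.** Let $\mathcal G$ be closed under subgraphs, and consider models over $\mathcal G$ with at most $n$ objects.

1. If $\mathcal G$ is nowhere dense, then every datalog program needs only $o(\log n)$ units and $n^{o(1)}$ pieces.
2. Otherwise, some single constraint needs $\Theta(\log n)$ units and $n^{\Theta(1)}$ pieces in the worst case.

*Proof.* The first part follows from (S2), Proposition 2 and Lemma 2.

For the second, there is an $\ell$ such that $K_{t,t}^{(\ell)}\in\mathcal G$ for all $t$. This graph has $O(t^2)$ vertices. Proposition 1, with $d=t/2$, gives a lower bound of $n^{1/(4\ell)-o(1)}$ pieces, and Lemma 1 gives $\Omega(\log n)$ units. Memorization provides the upper bounds. ∎

**Databases versus Models.** For datalog, sparsity of the database alone is not enough. Add transitivity of $R$ and of $S$ to (1), and replace each fact in the lower bound of Example 1 by a fresh path of length $n$. The resulting databases are consistent and their graphs have bounded expansion. They entail the original facts, however, so they need unboundedly many pieces.

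## 6 Arbitrary Existential Rules

A *$c$-track layout* of a graph is a proper $c$-colouring with a linear order on each colour class, such that no two edges cross. Edges $ab$ and $a'b'$ between the same two classes *cross* if $a<a'$ and $b'<b$. The least such $c$ is the *track number*.

Every proper minor-closed class has bounded track number (Dujmović et al. 2020; Dujmović, Pór, and Wood 2004). Planar graphs have track number at most 225 (Pupyrev 2020).

**Theorem 3.** Let $M$ be finite, with arities at most $k$, and let $G(M)$ have a $c$-track layout. There is an extended convex interpretation, with at most $k\lceil\log c\rceil$ units per relation name, that satisfies exactly the rules and constraints that $M$ satisfies. It represents $(\Sigma,M)$ for every ontology $\Sigma$ of which $M$ is a model. Its convex sets need not be closed.

*Proof.* Take the pure distributions as objects and the colours as sorts. Let $\lambda(x)$ be the least object in the support of $x$. Let $R(x_1,\dots,x_j)$ hold iff $R(\lambda(x_1),\dots,\lambda(x_j))\in M$. The map $\lambda$ fixes the objects of $M$, and it preserves and reflects facts. The two interpretations therefore satisfy the same rules and constraints.

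By Lemma 2, it remains to check convexity. Take two $R$-tuples with the same colours, and let $\bar a$ and $\bar b$ be their images under $\lambda$. Any proper convex combination of the tuples is mapped to the componentwise minimum of $\bar a$ and $\bar b$.

Suppose $a_u<b_u$ and $b_v<a_v$ for some positions $u,v$. If these positions have the same colour, then $a_u=a_v$ and $b_u=b_v$ because the colouring is proper, which is impossible. If they have different colours, then the edges $a_ua_v$ and $b_ub_v$ cross. Hence the minimum is $\bar a$ or $\bar b$, and the combination belongs to $R$. ∎

For example, 16 units per relation suffice for every planar model with unary and binary relations, whatever the ontology.

**Beyond Track Layouts.** Theorem 1 does not extend to all existential rules. Let $\Sigma^*$ consist of the following, where $Q$ ranges over $\mathit{Next}$ and $\mathit{Ptr}$:

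$$\mathit{Node}(X)\rightarrow\exists Y.\mathit{Up}(X,Y),\quad \mathit{Up}(X,Y)\rightarrow \mathit{Node}(Y),\quad \mathit{Node}(X)\rightarrow\exists V.\mathit{Val}(X,V) \tag{2}$$

$$Q(X,Y)\wedge \mathit{Up}(X,X')\wedge \mathit{Up}(Y,Y')\rightarrow Q(X',Y') \tag{3}$$

$$\mathit{Ptr}(X,Y)\wedge \mathit{Val}(Y,V)\rightarrow \mathit{Val}(X,V) \tag{4}$$

$$\mathit{Val}(X,V)\wedge \mathit{Next}(X,Y)\rightarrow \mathit{Seen}(Y,V),\quad \mathit{Seen}(X,V)\wedge \mathit{Next}(X,Y)\rightarrow \mathit{Seen}(Y,V) \tag{5}$$

$$\mathit{Dup}(X)\wedge \mathit{Val}(X,V)\wedge \mathit{Seen}(X,V)\wedge \mathit{Up}(X,Y)\rightarrow \mathit{Dup}(Y) \tag{6}$$

$$\mathit{Late}(X)\wedge \mathit{Next}(X,Y)\wedge \mathit{Up}(Y,Z)\rightarrow \mathit{Late}(Z) \tag{7}$$

$$\mathit{Dup}(X)\wedge \mathit{Late}(X)\rightarrow\bot \tag{8}$$

**Theorem 4.** There is a subgraph-closed class $\mathcal G$ of bounded expansion such that $\mathsf{pieces}(\Sigma^*,M)$, and hence $\mathsf{units}(\Sigma^*,M)$, is unbounded on the models of $\Sigma^*$ over $\mathcal G$.

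The ontology checks that no two entries of a list point to the same target. It compares targets one bit at a time, on invented copies of the list, so the check can be carried out in a sparse model. A representation with few pieces nevertheless contains the midpoint of two lists in which two targets are swapped. This midpoint is a list with a duplicate.

## 7 Related Work

Convex geometric models have been adapted to attributed description logics (Bourgaux, Ozaki, and Pan 2021) and made strongly faithful for $\mathcal{ELH}$ (Lacerda, Ozaki, and Guimarães 2023). Other work fixes the shape of the regions and determines which rules can be captured, for instance with boxes (Abboud et al. 2020; Lourenço et al. 2026) or octagons (Charpenay and Schockaert 2024). Bourgaux et al. (2024) compare such methods, and note that both convex models and BoxE are incomplete in the presence of (1). We are not aware of earlier bounds on the size of the networks in extended convex models.

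Gokhale et al. (2026) bound the dimension of inner-product embeddings of reachability, using sign rank for their lower bounds. Basit et al. (2021) prove dimension-independent bounds for graphs defined by few linear inequalities. In both settings, no rules are imposed at the other points of the space. Our convex sets may also have arbitrarily many facets.

Several of our tools come from elsewhere. A match in the convex hull of $M$ is essentially a solution to the basic linear programming relaxation of a homomorphism problem (see Barto, Butti, and Dalmau 2024). Gluing distributions along a tree goes back to Vorob'ev (1962). Lemma 3 replaces acyclicity of the body with a condition on the colouring of the data.

The bound on acyclic orientations used in Proposition 1 is classical (see Manber and Tompa 1984). The refinement in Lemma 5 follows the approach of Alon and Marshall (1998) to edge-coloured graphs. Proposition 4 uses the restricted duality construction of Nešetřil and Ossona de Mendez (2012), and adjacency labels in the style of Kannan, Naor, and Rudich (1992). Theorem 3 relies on relations that are closed under minimum, as studied by Jeavons and Cooper (1995). The swaps in Theorem 4 are the reverses studied by Füredi et al. (2010).

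## 8 Conclusions and Future Work

For datalog, weakly acyclic and frontier-guarded ontologies, we have determined the subgraph-closed classes of models on which a fixed number of ReLU units can replace quasi-chainedness: they are the classes of bounded expansion. On other classes, neither a higher dimension nor more complicated convex sets can compensate. On classes of bounded track number, a fixed number of units captures all existential rules at once.

For arbitrary existential rules we do not have an exact characterization. Bounded track number is sufficient, and bounded expansion is necessary but not sufficient. The case of bounded degree is open. We also do not know whether the first part of Theorem 2 extends to weakly acyclic or frontier-guarded ontologies. Finally, the constructions in Propositions 2 and 3 and Theorem 3 use one dimension per object, as the original convex construction does. How to learn such representations in fewer dimensions remains to be investigated.

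## Appendix

A *clique tuple* in a graph is a tuple whose entries are pairwise equal or adjacent.

### A.1 Proof of Proposition 1

Let $A$ and $A'$ be the two sides of $F$. Given a labelling $\kappa$ of the edges by $R$ and $S$, form $M_\kappa$ by replacing each edge $e$ with a directed $\kappa(e)$-path of length $\ell$ from $A$ to $A'$. These paths are the only directed walks of length $\ell$, so $M_\kappa$ is a model of $\sigma_\ell$.

Let $P$ be the maximum of $\mathsf{pieces}(\{\sigma_\ell\},M_\kappa)$ over all $\kappa$. Fix $\kappa$ and a representation with $P$ numbered pieces per relation. For each fact choose a piece that contains it. Each edge of $F$ thereby receives a *signature* in $[P]^\ell$, listing the pieces along its path.

For $s,t\in[P]^\ell$, direct the $R$-edges with signature $s$ from $A$ to $A'$, and the $S$-edges with signature $t$ from $A'$ to $A$. We claim that these edges contain no directed cycle. On such a cycle, the $R$-edges and the $S$-edges would be two perfect matchings between the same sets $A_0\subseteq A$ and $A_0'\subseteq A'$. Average the paths of the $R$-edges, position by position. By convexity of the pieces, this gives an $R$-walk from the average of the vectors of $A_0$ to that of $A_0'$. The $S$-edges give an $S$-walk with the same endpoints, contradicting $\sigma_\ell$.

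The partial orientation therefore extends to an acyclic orientation $O_{s,t}$ of $F$. For every edge $e$,

$$\kappa(e)=R\iff \text{there is an } s \text{ such that, for all } t,\ O_{s,t}\text{ directs } e \text{ from } A \text{ to } A'.$$

Indeed, if $\kappa(e)=R$, take $s$ to be its signature. If $\kappa(e)=S$, its signature $t$ refutes every $s$. Thus $\kappa$ is determined by $P^{2\ell}$ acyclic orientations.

An acyclic orientation is determined by its out-degrees, as one sees by repeatedly removing a sink. The number of acyclic orientations is thus at most $\prod_a(\deg(a)+1)$, which is at most $(2d+1)^v$ by the inequality of arithmetic and geometric means. Counting labellings gives $2^{dv}\le(2d+1)^{vP^{2\ell}}$, as required. ∎

### A.2 Proof of Proposition 2

**Lemma 3.** Let $\gamma$ be a $p$-centred colouring of a finite graph $G$. Let $V$ be a set of at most $p$ variables, with a $\gamma$-pure distribution $x_X$ for each $X\in V$. Let $V_1,\dots,V_t\subseteq V$. For each $i$, let $\mu_i$ be a distribution on clique tuples indexed by $V_i$, with marginal $x_X$ at each $X\in V_i$. Then some distribution on tuples indexed by $V$ has all the $x_X$ and all the $\mu_i$ as marginals.

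*Proof.* We use induction on $|V|$, the empty case being trivial. If $V$ splits into two non-empty parts such that each $V_i$ lies within one part, take the product of the distributions given by induction. Assume from now on that there is no such split.

Let $\Gamma$ be the graph on the pairs $(X,a)$ with $x_X(a)>0$. Two pairs are adjacent if they occur together in a tuple in the support of some $\mu_i$.

Let $K$ be a connected component of $\Gamma$. Each tuple in the support of $\mu_i$ lies entirely inside or entirely outside $K$. Hence

$$w_K=\sum_{a:\,(X,a)\in K}x_X(a)$$

is the same for all $X\in V_i$. Since $V$ has no split, it is the same for all $X\in V$, and it is positive.

Conditioning on $K$ gives distributions $x_X^K$ and $\mu_i^K$ that again satisfy the hypotheses. The original distributions are their mixtures with weights $w_K$. It thus suffices to find a joint distribution for each $K$.

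The vertices of $G$ that occur in $K$ induce a connected subgraph. By purity, it has at most $|V|\le p$ colours. Some vertex $a$ therefore has a colour that is unique in this subgraph. Choose $X$ with $(X,a)\in K$. By purity again, $x_X^K$ is the point mass at $a$.

Delete $X$ from $V$ and from every $V_i$, apply the induction hypothesis, and extend each resulting tuple by $X\mapsto a$. Since $X$ is constant under each $\mu_i^K$ in which it occurs, the extension has the required marginals. ∎

**Lemma 4.** Let $\gamma$ be a $p$-centred colouring of $G_\Sigma(M)$, and let $B$ be a body of $\Sigma$. For every match $X\mapsto x_X$ of $B$ in $\mathcal H(M,\gamma)$, there is a distribution on matches of $B$ in $M$ whose marginal at each $X$ is $x_X$.

*Proof.* For each atom $\alpha$ of $B$, choose a distribution on facts that witnesses it. If $\alpha$ repeats a variable, its name is cyclic. In each fact of the support, the objects at the repeated positions then have the same colour and are equal or adjacent, so they are equal. We thus have a distribution $\mu_\alpha$ on matches of $\alpha$.

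We show by induction on $|B'|$ that, for each $B'\subseteq B$, the distributions $\mu_\alpha$ with $\alpha\in B'$ have a joint distribution. If every atom of $B'$ lies on a cycle of its incidence multigraph, then all its names are cyclic, and Lemma 3 applies.

Otherwise, take an atom $\alpha$ that lies on no cycle. Each connected component of $B'\setminus\{\alpha\}$ shares at most one variable with $\alpha$, and has a joint distribution by induction. Sample from $\mu_\alpha$, and then sample each component independently, conditioned on the value of its shared variable if it has one. The marginals at the shared variables agree, so this gives the required distribution. ∎

We can now prove the proposition. A distribution on facts whose marginals are point masses is concentrated on one fact. This gives Condition 2 of Definition 1.

For Condition 1, take a match of a body in $\mathcal H(M,\gamma)$ and the distribution from Lemma 4. As $M$ is a model, the body does not belong to a constraint, and each match in the support sends the head into $M$. The resulting distribution on facts witnesses the head in $\mathcal H(M,\gamma)$. The bound on units follows from Lemma 2. ∎

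### A.3 Proof of Proposition 3

Let $\gamma$ be a colouring of $G(M)$. Consider a rule $\sigma$ with head $\exists\bar Z.H(\bar X,\bar Z)$, and a tuple $\zeta$ of colours for $\bar Z$. Let $W_{\sigma,\zeta}$ be the set of tuples $\bar a$ such that $H(\bar a,\bar b)\in M$ for some $\bar b$ with colours $\zeta$. As $H$ is one atom, these are clique tuples.

**Lemma 5.** If $\gamma$ is $p$-centred and has $c$ colours, then it has a refinement $\gamma'$ such that clique tuples with the same $\gamma'$-colours belong to the same sets $W_{\sigma,\zeta}$. The number of colours of $\gamma'$ is bounded in terms of $c$ and $\Sigma$.

*Proof.* Any two colours induce a forest of stars. Choose a centre in each star and direct its edges towards the centre. Each object then has at most one out-neighbour of each colour. Moreover, an edge $ab$ is directed from $a$ to $b$ iff $a$ has an out-neighbour of colour $\gamma(b)$.

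At most $1+c+c^2$ objects can be reached from $a$ in at most two directed steps. Let $\gamma'(a)$ be the isomorphism type of this set, with root $a$, equipped with the colours, the directed edges and the relations $W_{\sigma,\zeta}$. The number of types is bounded.

Let $\bar a$ and $\bar a'$ be non-empty clique tuples with the same $\gamma'$-colours. Since $\gamma$ is proper, they have the same equalities between entries. By the criterion above, their edges also have the same directions.

Every tournament has a vertex from which all others can be reached in at most two steps. Let $a_t$ be such a vertex for $\bar a$. As out-neighbours are determined by their colours, the isomorphism given by $\gamma'(a_t)=\gamma'(a_t')$ maps $\bar a$ to $\bar a'$. It preserves each $W_{\sigma,\zeta}$. ∎

Let $\rho$ be a ranking for $\Sigma$, with values in $\{0,\dots,L\}$. Let $\gamma_L$ be a $p$-centred colouring with at most $c$ colours, and obtain $\gamma_i$ from $\gamma_{i+1}$ by Lemma 5. A $\gamma_i$-pure distribution is also $\gamma_j$-pure for all $j\ge i$.

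Let $\mathcal H'$ consist of those facts $R(x_1,\dots,x_j)$ of $\mathcal H(M,\gamma_L)$ in which each $x_u$ is $\gamma_{\rho(R,u)}$-pure. Point masses are pure for every colouring, so Condition 2 holds.

To check Condition 1, take a match of a body in $\mathcal H'$. By Lemma 4, it arises from a distribution $\mu$ on matches in $M$. The body thus belongs to a rule $\sigma$, rather than to a constraint. Ranks do not decrease from the body positions of a frontier variable to its head positions, so the frontier points are sufficiently pure for the head. If $\sigma$ has no existential variables, we conclude as in Proposition 2. If its frontier is empty, a fact of $M$ satisfies the head.

In the remaining case, let $i$ be the largest rank of a body position of a frontier variable. The existential positions have rank at least $i+1$. All frontier points are $\gamma_i$-pure, so the frontier tuples in the support of $\mu$ have the same $\gamma_i$-colours. Each of them has witnesses in $M$, and is therefore a clique tuple.

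By Lemma 5, we can choose witnesses with the same $\gamma_{i+1}$-colours for all these tuples. Extending $\mu$ by these witnesses gives a $\gamma_{i+1}$-pure distribution for each existential variable. Hence the head holds in $\mathcal H'$.

Finally, let the sort of $x$ consist of the least $i$ for which $x$ is $\gamma_i$-pure, together with its $\gamma_i$-colour. The points of one sort form a convex set, because the support of a proper convex combination is the union of the supports. For a fixed tuple of sorts, a relation of $\mathcal H'$ is either empty, or the intersection of a product of such sets with the convex hull of the corresponding facts of $M$. It is thus convex. The number of sorts is bounded in terms of $c$ and $\Sigma$. ∎

### A.4 Proof of Proposition 4

Let $M$ be the restriction of a model $M^*$, and let $\gamma$ be a $p$-centred colouring of $G(M)$ with colours in $[c]$.

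We use the following consequence of the finite model property of guarded negation logic (Bárány, ten Cate, and Segoufin 2015). If a finite interpretation maps homomorphically into a model of a frontier-guarded ontology, then it maps into a finite model of that ontology.

**Lemma 6.** There are a model $T$ of $\Sigma$, of size bounded in terms of $\Sigma$ and $c$, and a map $h$ from the objects of $M$ to those of $T$, such that for all clique tuples $\bar a$,

$$R(\bar a)\in M\iff R(h(\bar a))\in T.$$

*Proof.* Up to renaming, there are finitely many conjunctive queries $\psi$ with at most $p$ variables. For each, add relations $Q_\psi$ and $\overline Q_\psi$ to $M$. They contain the clique tuples of $G(M)$ that do and do not satisfy $\psi$ in $M^*$, respectively, and they may be nullary. Call the result $M'$. Its Gaifman graph is still $G(M)$. When $\psi$ is an $R$-atom with distinct free variables, write $\overline R$ for $\overline Q_\psi$.

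For each set $I$ of at most $p$ colours, (S3) gives an endomorphism $e_I$, with bounded image, of the substructure of $M'$ induced by these colours. Identify $a$ and $b$ if $\gamma(a)=\gamma(b)$ and $e_I(a)=e_I(b)$ for every $I$ that contains this colour. The quotient $T_0$ has bounded size, and the quotient map is injective on cliques. Moreover:

> (∗) Every conjunction with at most $p$ variables that has a match in $T_0$ has a match in $M'$.

Indeed, if the match uses the colours $I$, we can replace each class $[a]$ by $e_I(a)$.

We next extend $T_0$ to a model $N$ of $\Sigma$. For each clique $K$ of $G(M)$, add a fresh copy of $M^*$ in which the objects of $K$ are identified with their classes in $T_0$. Every fact of $N$ over the original relation names lies in one of these copies.

Let $g$ be a match of a body $B$ in $N$. Assign each atom to a copy that contains its image. This partitions $B$ into $B_1,\dots,B_s$, where we let $B_1$ contain the guard if there is one. The restriction of $g$ to $B_j$ corresponds to a match $g_j$ in $M^*$.

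Let $\bar X_j$ be the variables of $B_j$ that $g$ maps into $T_0$. These include all variables that $B_j$ shares with other parts. Let $\psi_j(\bar X_j)$ be $B_j$ with its other variables existentially quantified. Then $Q_{\psi_j}(g(\bar X_j))\in T_0$.

We claim that $g_1$ extends to a match of $B$ in $M^*$. This is clear if $s=1$. Otherwise, let $\bar Y$ be the variables that $B_1$ shares with the other parts, and let $\psi(\bar Y)$ be $B_2\wedge\dots\wedge B_s$ with its other variables quantified. If $g_1(\bar Y)$ did not satisfy $\psi$ in $M^*$, then $g$ would give a match of

$$\overline Q_\psi(\bar Y)\wedge Q_{\psi_2}(\bar X_2)\wedge\dots\wedge Q_{\psi_s}(\bar X_s)$$

in $T_0$. By (∗), this conjunction would have a match in $M'$, contrary to the definition of the added relations. This proves the claim.

It follows that $B$ is not the body of a constraint. It also follows that the head has witnesses in the first copy, since the frontier lies in $B_1$. Thus $N$ is a model of $\Sigma$.

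Furthermore, $N$ satisfies the constraints $R(\bar X)\wedge\overline R(\bar X)\rightarrow\bot$. This is because the copies add no facts among the objects of $T_0$, and $T_0$ satisfies these constraints by (∗).

Hence $T_0$ maps into a finite model $T$ of $\Sigma$ and these constraints. There are finitely many possibilities for $T_0$, so we can bound the size of $T$. Let $h$ be the composite map from $M'$ to $T$. It preserves both $R$ and $\overline R$, which gives the equivalence. ∎

We now define a sorted interpretation that depends only on $T$ and $c$. Its objects are triples $(t,i,x)$, where $t$ is an object of $T$, $i\in[c]\cup\{*\}$ and $x\in[0,1]^c$. The sort is $(t,i)$.

Call $(t,i,x)$ and $(t',j,y)$ *compatible* if $i=*$, or $j=*$, or $x_j=y_i$. This relation is reflexive and symmetric. A tuple belongs to $R$ if its entries are pairwise compatible and their first components form an $R$-fact of $T$. For fixed sorts, these conditions define a polytope.

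This interpretation is a model of $\Sigma$. A match of a body projects to a match in $T$, so no constraint is violated. For a rule, the frontier points occur together in the guard and are therefore pairwise compatible. For each witness $t$ of the head in $T$, use $(t,*,0)$, which is compatible with every object.

It remains to place the objects of $M$. For each set $\{i,j\}$ of one or two colours, number the components of the subgraph induced by these colours with distinct reals in $[0,1]$. Place $a$ at $(h(a),\gamma(a),x)$, where $x_j$ is the number of the component of $a$ for $\{\gamma(a),j\}$.

These components are single vertices or stars. Two objects of $M$ are therefore compatible iff they are equal or adjacent. Every fact of $M$ has a clique tuple of arguments, so Lemma 6 gives Condition 2. ∎

### A.5 Proof of Theorem 4

**Lemma 7.** No model of $\Sigma^*$ contains the following configuration of objects that satisfy $\mathit{Node}$:

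- a $\mathit{Next}$-walk $x_0,\dots,x_t$ with $\mathit{Late}(x_0)$ and $\mathit{Dup}(x_t)$;
- for some $s<t$, two $\mathit{Ptr}$-walks from $x_s$ and from $x_t$ to a common object $y$.

*Proof.* Using (2), choose an $\mathit{Up}$-successor $u(x)$ for each node $x$. By (3), applying $u^j$ preserves the walks. For every $j$, the node $u^j(y)$ has some value $b$. By (4), so do $u^j(x_s)$ and $u^j(x_t)$, and by (5) we have $\mathit{Seen}(u^j(x_t),b)$.

Induction with (6) gives $\mathit{Dup}(u^j(x_t))$ for all $j$. Induction with (7) gives $\mathit{Late}(u^j(x_j))$ for all $j\le t$. Thus $u^t(x_t)$ violates (8). ∎

**The models.** Fix $\ell\ge1$. Choose $N$ such that $N!>q$, where $q=\ell^{N(2\ell+3)}$. By Ramsey's theorem, choose $w$ such that every colouring of the $N$-element subsets of $\{0,\dots,w-1\}$ with $q^{N!}$ colours has a homogeneous set of size $3N+2$.

We first build a *base*. It has targets $v_0,\dots,v_{w-1}$ and a $\mathit{Next}$-path $r_0,\dots,r_{w-1}$. For each sequence $s=(s_1,\dots,s_N)$ of distinct numbers below $w$, it has a *list*, consisting of

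- a $\mathit{Next}$-path $r_{w-1},x_{s,1},\dots,x_{s,N}$, and
- for each $i$, a $\mathit{Ptr}$-path of length $\ell$ from $x_{s,i}$ to $v_{s_i}$, with fresh inner nodes.

The objects of $M_\ell$ are two bits $0$ and $1$, and the pairs $(y,j)$, where $y$ is a base node and $j\in\{0,\dots,w\}$ is a *level*. Its facts are as follows.

- All pairs satisfy $\mathit{Node}$, and each level carries a copy of the base.
- $\mathit{Up}$ leads from $(y,j)$ to $(y,\min(j+1,w))$.
- The only $\mathit{Val}$-value of $(y,j)$ is $1$ if $y$ lies on a $\mathit{Ptr}$-path ending in $v_j$, endpoints included, and $0$ otherwise.
- $\mathit{Seen}$ is the least relation that satisfies (5).
- $\mathit{Dup}$ holds for $(x_{s,i},j)$ whenever $j\le s_i$.
- $\mathit{Late}$ holds for all $(r_i,i)$ and all $(x_{s,i},w)$.

Rules (2)–(5) and (7) hold by construction, and (8) holds because $s_i<w$. Rule (6) could only fail with $X=(x_{s,i},s_i)$. This object has value $1$. Since the entries of $s$ are distinct, all its $\mathit{Next}$-ancestors have value $0$, so the body has no match there. Hence $M_\ell$ is a model.

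**Bounded expansion.** Let $\mathcal G$ consist of all subgraphs of the graphs $G(M_\ell)$. Fix a path length $r$. Only finitely many of the models have $\ell<r$, so assume $\ell\ge r$.

Call $(y,j)$ *heavy* if $y$ is a target or $r_{w-1}$. Every other pair has at most five neighbours besides the bits. In the base, the targets and $r_{w-1}$ are at distance greater than $\ell$ from each other.

Suppose that $F^{(r)}\subseteq G(M_\ell)$, and that $F$ has $f$ vertices. At most $2f+2$ edges of $F$ have paths that contain a bit. At most $5f$ of the others have an endpoint that is not heavy. Each remaining edge joins two pairs with the same base node and with levels that differ by at most $r$. There are at most $rf$ such edges. Thus $F$ has at most $(r+9)f$ edges, and $\mathcal G$ has bounded expansion.

**The lower bound.** Suppose that $(\Sigma^*,M_\ell)$ is represented with $\ell$ pieces per relation. Choose for each fact a piece that contains it.

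On level $0$, the list for $s$ involves $N$ $\mathit{Next}$-facts, $N\ell$ $\mathit{Ptr}$-facts, $N$ $\mathit{Dup}$-facts, and $N(\ell+1)$ $\mathit{Node}$-facts on its $\mathit{Ptr}$-paths. The *signature* of $s$ records the pieces of these facts, by their place in the list. There are at most $q$ signatures.

Colour each $N$-element set by the signatures of its $N!$ orderings. We obtain a set $Z$ of size $3N+2$ on which the signature of a sequence depends only on the relative order of its entries. Since $N!>q$, two different relative orders have the same signature. They disagree on the comparison of some positions $i<j$.

Let $a<b$ be the elements of $Z$ with $N$ elements of $Z$ below $a$, $N$ between $a$ and $b$, and $N$ above $b$. We can realize the two orders by sequences $s$ and $s'$ over $Z$ such that

$$(s_i,s_j)=(a,b)\qquad\text{and}\qquad(s_i',s_j')=(b,a).$$

Take the midpoints of the vectors of corresponding level-$0$ objects in these two lists. Since the signatures agree and the pieces are convex, the midpoints satisfy all the recorded facts. They thus form a list attached to $\eta((r_{w-1},0))$. Its $i$-th and $j$-th $\mathit{Ptr}$-walks both end at the midpoint of $\eta((v_a,0))$ and $\eta((v_b,0))$.

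Together with the path $(r_0,0),\dots,(r_{w-1},0)$, this is the configuration excluded by Lemma 7. Hence $\mathsf{pieces}(\Sigma^*,M_\ell)>\ell$. The claim about units follows from Lemma 1. ∎
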